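# Optimal Estimation of Time-Varying Coefficients from Zero-Truncated Recurrent Events with Little or No Census Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns a stratified Cox regression model with time-varying coefficients for recurrent events that are recorded only for subjects with an event in a calendar window. Chen, Hu, Rosychuk and Zeng (2025) supplemented such data with an increasingly detailed census, and obtained pointwise consistency and a normal limit at a rate slower than $n^{-1/4}$. For strata defined by the number of previous events, we construct an estimator that is uniformly consistent and is asymptotically normal at the minimax rate $n^{-r/(2r+1)}$ for coefficients of smoothness $r$. This rate is $n^{-2/5}$ in their setting. The baselines need only be continuous, and the asymptotic variance equals the efficiency bound for untruncated data. With $p$ covariates, the census is replaced by $p+1$ totals from a single day. We give a necessary and sufficient condition for dispensing with these totals too, and show that it holds generically in the covariate design of the motivating study.

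*keywords:* Conditional intensity function; Identifiability; Local asymptotic normality; Minimax rate; Partially known stratification; Zero truncation.

## 1 Introduction

Administrative health databases record a person only when that person uses a service. The example behind this paper is the study by Chen, Hu, Rosychuk and Zeng (2025), henceforth CHRZ, of mental health-related emergency department (MHED) visits by Alberta residents under 18. Its records cover a seven-year window. Children with no visit in the window are absent, so the data are zero-truncated. Visits before the window are absent too, so it is often unknown whether a recorded visit is a child's first. The aim is nevertheless inference on the whole population, with covariate effects that may change with age and with the number of earlier visits.

Existing methods fill in the missing subjects from outside sources. Hu and Lawless (1996) used the population size and the distribution of observation times. Xiong, Hu and Rosychuk (2024) combined census counts with the local estimation of Hu and Rosychuk (2016). Chen, Hu and Rosychuk (2025) introduced history-dependent strata with constant coefficients, and treated estimation without a census when the baselines are also constant.

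CHRZ allowed the coefficients to vary with age. Their Proposition 1, given with an outline of proof, assumes twice differentiable coefficients and age-specific census counts whose recording interval tends to zero. It states pointwise consistency, and asymptotic normality with scaling $\sqrt{nh}$ for bandwidths $h=O(n^{-v})$, $1/2<v<1$. This scaling is $o(n^{1/4})$. Chen, Hu and Rosychuk (2026) applied the procedure across pandemic periods, again with a census. We know of no sharper result for this model.

Using a different estimator, we improve that proposition in three respects. First, consistency becomes uniform, and the normal limit extends to $1/5\le v<1$, which includes the minimax rate. Second, the variance is explicit and cannot be reduced even by observing every subject who has no event. Third, the census condition is removed. A few totals always suffice, and we determine when no outside information is needed. We restrict the strata to be functions of the event count, as in all examples of CHRZ; Section 2 shows that some restriction is unavoidable. We also require every age to be observable for every covariate value.

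Several ingredients have precedents. The rate $n^{-2/5}$ is known for ordinary right-censored data (Cai & Sun, 2003; see also Tian, Zucker & Wei, 2005). For a single right-truncated lifetime, the distribution is determined only up to a factor (Lagakos, Barraj & De Gruttola, 1988), and a proportional hazards assumption can recover the factor (Finkelstein, Moore & Schoenfeld, 1993). Our first step uses chain-ladder ratios (see Mack, 1993) and a forward recursion of the kind used by Borgan and Ramlau-Hansen (1985) and Zucker (2005). Dividing event counts by an estimated mean function follows Wang, Qin and Chiang (2001). Our last step combines the weighted least squares of Huffer and McKeague (1991), the linearization of Martinussen, Scheike and Skovgaard (2002), and sample splitting (Schick, 1986).

Section 2 sets out the model, and Section 3 gives the estimator and its asymptotic properties. Section 4 establishes optimality. Section 5 examines the need for outside information, and Section 6 concludes. Conditions and proofs are in the appendices.

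## 2 Notation and Modeling

Let $N_i(a)$ count the events of subject $i$ up to age $a\in[0,A^\star]$, and let $\mathcal H_i(a)$ be the history before $a$. The covariate $Z_i$ takes values in a finite set $\mathcal Z\subset\mathbb R^p$, whose elements we call cells. In stratum $S_i(a)=s$, the intensity is
$$\lambda(a\mid\mathcal H_i(a),Z_i)=\lambda_{0s}(a)\exp\{\beta_s(a)'Z_i\}.\tag{1}$$
We take
$$S_i(a)=\sigma\{N_i(a-)\},\tag{2}$$
where $\sigma$ is a non-decreasing map of $\{0,1,\dots\}$ onto $\{1,\dots,S^\star\}$. Fix $m\ge1$ with $\sigma(m)=S^\star$, and put $\bar N=N\wedge m$ and $k^+=(k+1)\wedge m$. Rule (2) covers the unstratified model and the finite count stratifications of Prentice, Williams and Peterson (1981). The MHED analysis has $m=1$ and $S^\star=2$.

The sample $\mathcal O$ has $n$ subjects, with birthdates $B_i$. For the extraction window $[W_L,W_R]$, subject $i$ is observed at ages $(L_i,R_i]$, where $L_i=\max(0,W_L-B_i)$ and $R_i=\min(A^\star,W_R-B_i)$. The record $\mathcal Q_i$ consists of $B_i$, $Z_i$ and the $N_i^\star$ event ages $A_{ij}$ in this interval. Records are available only for $\mathcal O_1=\{i:N_i^\star>0\}$.

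Consistent estimation is impossible for some history-dependent rules outside (2). Take a seven-year window. After the first event, let a subject enter stratum 2, 3 or 4 according as that event occurred in $(0,1]$, in $(1,2]$, or later. Choose $\beta_1=0$ and a baseline that makes strata 2 and 3 equally likely. Let these two strata have the same parameters up to age 9 and different coefficients afterwards. Subjects with $L_i<2$ leave before age 9, and the others enter strata 2 and 3 unseen and with equal probabilities. Exchanging the two sets of parameters therefore leaves the law of every record unchanged.

Write $x_z=(1,z')'$ and $\theta_s=(\log\lambda_{0s},\beta_s')'$, and stack the strata into $\theta$ and $\beta$. Let $V_{kz}$ have $x_z$ in block $\sigma(k)$ and zeros elsewhere. For $k=0,\dots,m$, define
$$\mu_k(a|z)=e^{\theta(a)'V_{kz}},\qquad M_k(a|z)=\int_0^a\mu_k(u|z)\,du,\qquad p_k(a|z)=P\{\bar N(a)=k\mid z\}.$$
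Also put $F=1-p_0$, $\Gamma(a|z)=E\{N(a)\mid z\}$ and $\rho_z=F(A^\star|z)$.

Truncation creates an ambiguity of scale. For $c\in\mathbb R^{\mathcal Z}$ with $c_z>\rho_z-1$, replace $\mu_0$ by
$$\mu_0^c(a|z)=\frac{\mu_0(a|z)}{1+c_ze^{M_0(a|z)}},\tag{3}$$
and keep $\mu_1,\dots,\mu_m$. Then $F$ becomes $F/(1+c_z)$, so the probability of every set of paths with at least one event is divided by $1+c_z$. Enlarging cell $z$ by the factor $1+c_z$ restores the law of the observed records. Section 3.1 shows that this is the only ambiguity.

Call a function on $\mathcal Z$ affine if it has the form $v'x_z$. Model (1) itself excludes (3), globally and to first order, under the following conditions.

- **(R1)** For $c$ as in (3), if $z\mapsto\log\{1+c_ze^{M_0(a|z)}\}$ is affine for every $a$, then $c=0$.
- **(R2)** For $c\in\mathbb R^{\mathcal Z}$, if $z\mapsto c_ze^{M_0(a|z)}$ is affine for every $a$, then $c=0$.

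Finally, let $\xi_{ij}=E\{V_{\bar N_i(A_{ij}-),Z_i}\mid\mathcal Q_i\}$, and define the local information $\mathcal I(a)$ by
$$E\sum_j1\{A_{ij}\in da\}\,\xi_{ij}\xi_{ij}'=\mathcal I(a)\,da.$$
Lemma 5 shows that it is continuous and positive definite at interior ages. Let $\Sigma(a)$ be the block of $\mathcal I(a)^{-1}$ corresponding to $\beta$.

## 3 Estimation Procedure

We estimate $\beta$ on $[\tau_L,\tau_R]\subset(0,A^\star)$ in each of three settings.

- **(S1)** For one date in $(W_L,W_R)$, we know $T=\sum_{i\in\mathcal G_0}x_{Z_i}$. Here $\mathcal G_0$ consists of the members of $\mathcal O$ whose age on that date is in $[0,A^\star)$, and $\pi_z=P(i\in\mathcal G_0,Z_i=z)>0$ for all $z$.
- **(S2)** There is no outside information, and $\sigma(1)=1$.
- **(S3)** There is no outside information, and (R1) and (R2) hold.

Split $\mathcal O_1$ into two halves by independent fair coins. Every quantity below, up to and including (7), is computed from each half separately. The tuning constants are a bandwidth $h$, a bin width $b\asymp n^{-1/4}$ and a slowly growing integer $J$. We use $0/0=0$, and set $\hat\beta=0$ if a step is undefined.

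### 3.1 Estimation up to One Constant per Cell

Fix a cell $z$ and suppress it. Take a grid $0=t_0<\dots<t_q=A^\star$. For $l\ge2$, let $\mathcal C_l$ be the subjects of the cell who are observed throughout $(t_{l-2},t_l]$.

For a starting age $t$ and $0\le j\le k\le m$, put
$$Q_{jk}(t,a)=P[\{N(a)-N(t)\}\wedge m=j,\ \bar N(a)=k].$$
Let $G_j(t,a)$ be the mean number of events in $(t,a]$ whose number of predecessors since $t$, capped at $m$, is $j$. Write $Q$ for the array of entries with $k\ge1$, and $e_{jk}$ for its coordinate vectors. As functions of $a$,
$$dG_j=1\{j=0\}\,dF+\sum_{k\ge\max(j,1)}Q_{jk}\,dM_k,\qquad j=0,\dots,m,\tag{4}$$
$$dQ=e_{11}\,dF+\sum_{k\ge1}\sum_{j\le k}(e_{j^+k^+}-e_{jk})Q_{jk}\,dM_k,\qquad Q_{jk}(t,t)=1\{j=0\}p_k(t).\tag{5}$$
System (4) is triangular in $(dF,dM_1,\dots,dM_m)$.

Let $\nu$ be the unknown number of members of $\mathcal C_2$ in the half, including those without events. An asterisk denotes multiplication by $\nu$. Equations (4) and (5) also hold for $F^*,G_j^*,Q^*$ and $p_k^*$, with the same $M_k$, so they can be solved without knowing $\nu$.

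Let $\mathbb N_{lj}(a)$ count the events of members of $\mathcal C_l$ that are of the kind defining $G_j(t_{l-2},a)$. Put $\hat f_2=1$ and
$$\hat f_l=\hat f_{l-1}\,\frac{\text{number of events of }\mathcal C_{l-1}\text{ in }(t_{l-2},t_{l-1}]}{\text{number of events of }\mathcal C_l\text{ in }(t_{l-2},t_{l-1}]}.$$
On $[0,t_2]$, the histories in $\mathcal C_2$ are complete. There we estimate $F^*$, $\Gamma^*$ and $p_k^*$, $k\ge1$, by the corresponding counts, and set $d\hat M_k=d\mathbb N_{2k}/\hat p_k^*(a-)$. For $l=3,\dots,q$, proceed as follows.

1. Start (5) at $t=t_{l-2}$ and run it to $t_{l-1}$ with the estimates already obtained.
2. At each event age $a\in(t_{l-1},t_l]$, solve (4) using $d\hat G_j^*=\hat f_l\,d\mathbb N_{lj}$ and $\hat Q^*(t,a-)$. Then update $\hat Q^*$ by (5).
3. On $(t_{l-1},t_l]$, set $\hat p_k^*=\sum_j\hat Q_{jk}^*$ and $d\hat\Gamma^*=\sum_jd\hat G_j^*$.

### 3.2 Estimation of the Remaining Constants

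For a candidate value $\varrho\in(0,1)^{\mathcal Z}$ of $\rho$, divide the starred estimates in cell $z$ by $\hat F^*(A^\star|z)/\varrho_z$. This gives $\hat F$, $\hat p_k$ and $\hat\Gamma$, and then $\hat p_0=1-\hat F$ and $\hat M_0=-\log\hat p_0$. For a group $\mathcal G$ defined by birthdate and cell, estimate its size in $\mathcal O$ by
$$\hat n(\mathcal G)=2\sum_{i\in\mathcal G}\frac{N_i^\star}{\hat\Gamma(R_i|Z_i)-\hat\Gamma(L_i|Z_i)},\tag{6}$$
where the sum is over the half. Only members of $\mathcal O_1$ contribute.

Let $\Pi$ project $\mathbb R^{\mathcal Z}$ orthogonally onto the complement of the affine functions. For a positive vector $v$, put $\Phi(v)=(\sum_zv_z)\,\Pi\log v$. Let $\Delta_j\hat M_0\in\mathbb R^{\mathcal Z}$ be the increment over $((j-1)b,jb]$. Under (S3), use the discrepancy
$$\hat D(\varrho)=\max_{i\le A^\star/b}\Big|\sum_{j\le i}\Phi(\Delta_j\hat M_0)\Big|.$$
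Under (S1), add the term $|\sum_zx_z\hat n(\mathcal G_0\cap\{Z=z\})-T|/|\mathcal G_0|$; its denominator is the first entry of $T$. Under (S2), instead let $\hat D(\varrho)$ be the norm of the vector of increments of $\hat M_0-\hat M_1$ over $(t_1,A^\star]$.

Among candidates whose coordinates are multiples of $b^2$, accept those for which $\hat D(\varrho)$ is defined and at most $b^2\log^2b$. Let $\hat\rho$ be an accepted candidate farthest from the boundary of the cube. All estimates are henceforth evaluated at $\hat\rho$.

### 3.3 Estimation of the Coefficients

Let $\mathcal A=[\tau_L/2,(\tau_R+A^\star)/2]$. For $u\in\mathcal A$ and each stratum $s$, take the least $k$ with $\sigma(k)=s$. Regress $\log[\{\hat M_k(u|z)-\hat M_k(u-b|z)\}/b]$ on $x_z$ by least squares over the cells. This gives preliminary estimates $\check\theta_s(u)$, and hence $\check\lambda_{0s}$, $\check\beta_s$ and $\check\mu_k$.

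Divide each $(t_{l-1},t_l]$ into $J$ equal bins. Round $L$ up and $R$ down to this finer grid, obtaining $L^J$ and $R^J$. We call $(Z,L^J,R^J)$ the subject's *class*.

Retain an event at age $u\in\mathcal A$ if $u\in(L^J,R^J]$. The grid and $u$ cut this interval into pieces. The event's *mark* $y$ consists of the class and the numbers of other events in the pieces, each capped at $m$. Per subject, events with mark $y$ and $\bar N(u-)=k$ have mean density $\mathcal E_{yk}(u)\mu_k(u|z)$ in age. Appendix C gives $\mathcal E_{yk}$ and a nonnegative plug-in estimate $\hat{\mathcal E}_{yk}$ of $n\mathcal E_{yk}$. Put
$$\hat\alpha_{yk}=\hat{\mathcal E}_{yk}\check\mu_k,\qquad\hat\xi_y=\frac{\sum_k\hat\alpha_{yk}V_{kz}}{\sum_k\hat\alpha_{yk}},\qquad\hat{\mathcal I}=\sum_{y,k}\hat\alpha_{yk}\,\hat\xi_y\hat\xi_y'.\tag{7}$$

To each retained event attach $\check\beta(u)$ and $\zeta=\hat{\mathcal I}(u)^{-1}\hat\xi_y(u)$, using the estimates from the *other* half. Split block $s$ of $\zeta$ into its first entry $\zeta_{s0}$ and the remaining vector $\zeta_{s1}$.

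For smoothness $r\ge1$, let $\ell=\lceil r\rceil-1$ and $\phi(t)=(1,t,\dots,t^\ell)'$. Abbreviate $K_h=K\{(u-a)/h\}/h$ and $\phi_h=\phi\{(u-a)/h\}$. Summing over the retained events of both halves, define
$$\hat\Omega_s(a)=\sum K_h\phi_h\phi_h'\zeta_{s0},\qquad\hat\beta_s(a)'=\phi(0)'\hat\Omega_s(a)^{-1}\sum K_h\phi_h\{\zeta_{s0}\check\beta_s(u)+\zeta_{s1}\}'.\tag{8}$$

Let $\Omega=\int K\phi\phi'$, and let $K_*(t)=\phi(0)'\Omega^{-1}\phi(t)K(t)$ be the equivalent kernel. Put
$$\beta^{(h)}(a)=\int K_*(t)\beta(a+ht)\,dt=\beta(a)+O(h^r).$$
Let $\mathcal U_\varepsilon$ be the set of models obtained by adding to $\theta$ a function of $r$-Hölder norm at most $\varepsilon$, and reweighting the law of $(B,Z)$ by a density between $1-\varepsilon$ and $1+\varepsilon$.

**Proposition 1.** *Assume Conditions I–V of Appendix A. Parts (i) and (ii) hold in each of the settings (S1)–(S3).*

*(i) Uniform consistency: With probability $1-O(n^{-2})$, and hence almost surely for all large $n$,*
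$$\sup_{a\in[\tau_L,\tau_R]}|\hat\beta(a)-\beta(a)|\le C\Big\{h^r+\sqrt{\frac{\log n}{nh}}\Big\}.$$
*At a fixed age the error is $O_P\{h^r+(nh)^{-1/2}\}$. For some $\varepsilon>0$, both probability bounds are uniform over $\mathcal U_\varepsilon$.*

*(ii) Weak convergence: If $nh^{2r+1}=O(1)$ and $a\in[\tau_L,\tau_R]$, then*
$$\sqrt{nh}\,\{\hat\beta(a)-\beta^{(h)}(a)\}\xrightarrow{d}N\Big(0,\ \Sigma(a)\int K_*^2\Big),\qquad\hat{\mathcal I}(a)/n\xrightarrow{a.s.}\mathcal I(a).$$

*(iii) Later strata: Let $\sigma(1)=2$, and assume none of (S1)–(S3). Set $\hat\rho_z=1/2$. In stratum 1 only, replace $z$ by the indicators of all cells but one. Then (i) and (ii) hold for $\beta_2,\dots,\beta_{S^\star}$, with $\mathcal I$ and $\Sigma$ computed from the modified $V_{kz}$.*

Under the smoothness assumed by CHRZ, take $r=2$, so that $K_*=K$. With $h=n^{-v}$, the limit of $\sqrt{nh}\{\hat\beta(a)-\beta(a)\}$ is centered normal for every $1/5<v<1$. At $v=1/5$, continuity of $\beta''$ gives
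$$n^{2/5}\{\hat\beta(a)-\beta(a)\}\xrightarrow{d}N\Big(\tfrac12\beta''(a)\int t^2K(t)\,dt,\ \Sigma(a)\int K^2\Big).$$
The variance of $\hat\beta(a)$ is estimated by the $\beta$-block of $\hat{\mathcal I}(a)^{-1}h^{-1}\int K_*^2$. This needs neither resampling nor the value of $n$.

## 4 Optimality of the Procedure

For the lower bounds, an estimator may use $\mathcal Q_i$ for every $i\in\mathcal O$. These untruncated data determine every census tabulation of birthdates and covariates.

For smooth, compactly supported $g$, let $P_{n,g}$ be the law of these data under $\theta+(nh)^{-1/2}g\{(\cdot-a)/h\}$. Call an estimator $\tilde\beta$ *regular* if $\sqrt{nh}\{\tilde\beta-\beta^{(h)}(a)\}$ has the same limit law under all $P_{n,g}$, with $\beta^{(h)}$ computed from the perturbed parameter.

**Proposition 2.** *Assume Conditions I–V, and fix $a\in[\tau_L,\tau_R]$.*

*(i) Minimax rates: For every $\varepsilon\in(0,1)$ there is a constant $C$ such that*
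$$\liminf_n\ \inf_{\tilde\beta}\ \sup_{\mathcal U_\varepsilon}P\{|\tilde\beta(a)-\beta(a)|\ge n^{-r/(2r+1)}/C\}>0.$$
*The same holds for the supremum error on $[\tau_L,\tau_R]$, with rate $(\log n/n)^{r/(2r+1)}$.*

*(ii) Efficiency: The limit law of every regular estimator is the convolution of $N\{0,\Sigma(a)\int K_*^2\}$ with some probability law. In the setting of Proposition 1(ii), $\hat\beta(a)$ is regular.*

Proposition 1(i) attains the two rates with $h\asymp n^{-1/(2r+1)}$ and $h\asymp(\log n/n)^{1/(2r+1)}$, respectively. For a given kernel and bandwidth, zero truncation thus causes no first-order loss of precision in settings (S1)–(S3).

## 5 The Need for Census Information

When $\sigma(1)=1$, outside information is never needed. For the remaining case, call a cell *isolated* if it lies outside the affine hull of the other cells.

**Proposition 3.** *Assume Conditions I–IV and $\sigma(1)=2$. Suppose the data are $n_1$ independent records drawn conditionally on $N^\star>0$, and the law of $(B,Z)$ is unknown.*

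*(i) Necessity: Suppose that $r=1$ or that $\lambda_{01}$ is $r$-Hölder. If (R1) fails, $\theta_1$ is not identified. If (R1) or (R2) fails, there are an age $a\in(0,A^\star)$ and a sequence of models such that no estimator of $\beta_1(a)$ has error $o_P(n_1^{-1/4})$ both under the true model and along that sequence.*

*(ii) Dependence on the design: If some cell is isolated, (R1) and (R2) fail for every parameter. Otherwise, for every baseline, both hold for all $\beta_1$ in an open dense subset of the $r$-Hölder space.*

*(iii) One covariate: If $p=1$ and $|\mathcal Z|\ge4$, then (R1) and (R2) hold if and only if $\beta_1\not\equiv0$.*

The MHED design crosses two sexes with three regions and has $p=3$. Give the regions weights $1,1,-2$, with opposite signs for the two sexes. These weights satisfy $\sum_zw_zx_z=0$, so no cell is isolated. The conclusions of Proposition 1 therefore hold without a census for generic coefficients. They hold for all coefficients given four numbers from one day: the counts of all children, of boys, of Edmonton children and of Calgary children.

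In a saturated design, by contrast, $|\mathcal Z|=p+1$ and every value of $\rho$ is compatible with the records. Exactly $p+1$ numbers are then missing.

## 6 Conclusion

For count-based strata, the time-varying coefficients of Model (1) can be estimated from zero-truncated records at the minimax rate and with the efficient variance of untruncated data. The records lose only one constant per covariate cell. These constants are recovered from $p+1$ totals, or from the model itself under (R1) and (R2).

The results are asymptotic, the tuning sequences are nonrandom, and no numerical study is reported. When events are rare, we expect the model alone to determine $\rho$ only weakly, so totals should be used if available. In the constant-parameter simulations of Chen, Hu and Rosychuk (2025), estimation without a census was poor in the first stratum and accurate in the second. This agrees with (3) and Proposition 1(iii).

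Data-driven bandwidths, continuous covariates and birth-cohort effects remain to be studied.

## Appendix A. Asymptotic Proofs for Proposition 1

The conditions are as follows.

I. The triples $(N_i,Z_i,B_i)$ are independent and identically distributed and follow (1) and (2). Given $Z_i$, the birthdate $B_i$ is independent of $N_i$.

II. Every cell has positive probability, and the $x_z$ span $\mathbb R^{p+1}$.

III. $B$ has a continuous distribution. The grid has $q\ge2$, and $P(L\le t_{l-2},R\ge t_l\mid Z=z)>0$ for all $l\ge2$ and all $z$.

IV. On $[0,A^\star]$, each $\lambda_{0s}$ is positive and continuous. Each $\beta_s$ is $r$-Hölder for some $r\ge1$: its $\ell$th derivative exists and is Hölder with exponent $r-\ell$.

V. $K$ is a symmetric Lipschitz density supported in $[-1,1]$. For some $\gamma>0$, $n^{-1+\gamma}\le h\le n^{-\gamma}$. Also, $b\asymp n^{-1/4}$ with $A^\star/b$ an integer, and $J$ is a power of two with $J\to\infty$ and $J=o(\log n)$.

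Condition III holds if birthdates have a positive density on $(W_L-A^\star,W_R)$ in every cell and the mesh of the grid is less than $(W_R-W_L)/2$.

Imagine the coins tossed for all of $\mathcal O$, and let $\mathcal D$ consist of all birthdates, covariates and coins. Put $\epsilon_n=(\log n/n)^{1/2}$ and $\tilde O(x)=O(n^{o(1)}x)$. Random bounds written with $O$, $\tilde O$ or $o$ hold with probability $1-O(n^{-2})$, uniformly in the ages concerned. Except in Lemma 5(b) and the proof of part (ii), they are also uniform over $\mathcal U_\varepsilon$ for small $\varepsilon$.

Given $\mathcal D$, subjects are independent, and each $N_i$ is a thinning of a Poisson process with constant rate. Suppose $Y_i$ is a function of subject $i$, bounded in absolute value by the number of that subject's events in an interval of length $d\ge n^{-1}\log n$. Then $E(|Y_i|^k\mid\mathcal D)\le k!\,C^kd$, and Bernstein's inequality gives
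$$\sum_i\{Y_i-E(Y_i\mid\mathcal D)\}=O(\sqrt{nd\log n}).\tag{9}$$
The exceptional probability can be made smaller than any fixed power of $n$. Thus (9) holds simultaneously for polynomially many sums and, by monotonicity, uniformly in age for counting processes. By Hoeffding's inequality, the size in each half of each class, each $\mathcal C_l$ and each cell of $\mathcal G_0$ is within $O(n\epsilon_n)$ of its mean.

The first lemma is a standard stability argument; compare Gill and Johansen (1990).

**Lemma 1.** *Let $X$ be Lipschitz and let $dy=H(y)\,dX$, where $H$ is bounded and Lipschitz on a fixed closed neighborhood of the path of $y$. Let $\hat X$ be a step function with total variation at most $C$ and $\sup|\hat X-X|\le\delta$. Let $d\hat y=H(\hat y_-)\,d\hat X$, with initial error at most $\delta$. For small $\delta$, $\sup|\hat y-y|\le C'\delta$ and $\hat y$ has total variation at most $C'$.*

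*Proof.* Up to and including the first exit from the neighborhood, $\hat y-y$ equals its initial value plus
$$\int\{H(\hat y_-)-H(y)\}\,d\hat X+\int H(y)\,d(\hat X-X).$$
The second integral is $O(\delta)$ by integration by parts. Gronwall's inequality for the measure $|d\hat X|$ gives $|\hat y-y|\le C'\delta$, so no exit occurs. The variation bound follows from the boundedness of $H$. ∎

**Lemma 2.** *The errors $\hat F^*/\nu-F$, $\hat\Gamma^*/\nu-\Gamma$ and $\hat p_k^*/\nu-p_k$, $k\ge1$, are $O(\epsilon_n)$. For $k\ge1$, increments of $\hat M_k-M_k$ are $O(\epsilon_n)$ within $[t_1,A^\star]$ and $\tilde O(n^{-1/2})$ within $[t_1/J,A^\star]$. The total variations of $\hat F^*/\nu$, and of $\hat M_k$ on the latter interval, are $O(1)$.*

*Proof.* Let $\nu_l\asymp n$ be the size of $\mathcal C_l$ in the half. By (9), $\mathbb N_{lj}/\nu_l=G_j(t_{l-2},\cdot)+O(\epsilon_n)$ and $\hat f_l=\nu/\nu_l+O(\epsilon_n)$. Hence $\hat f_l\mathbb N_{lj}/\nu$ is monotone and within $O(\epsilon_n)$ of $G_j$.

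On $[0,t_2]$, the starred estimates are sums or differences of the $\mathbb N_{2j}$, which proves their bounds. Since $p_k(a)\ge a^m/C$, integration by parts shows that increments of $\hat M_k-M_k$ within $[t,t_2]$ are $O(\epsilon_nt^{-2m})$ for $t\ge t_1/J$. The estimates $\hat M_k$ and $\hat F^*$ are monotone there.

Proceed by induction on $l$, dividing starred quantities by $\nu$. On $(t_{l-2},t_{l-1}]$, apply Lemma 1 to (5). On $(t_{l-1},t_l]$, the diagonal of (4) is bounded below, because
$$Q_{jj}(t,a)\ge P\{N(t)=0,\ N(a)=j\}\ge(a-t)^j/C.\tag{10}$$
Solving (4) and substituting in (5) therefore gives an equation for $(Q,F,M_1,\dots,M_m)$ driven by $(G_0,\dots,G_m)$. Its coefficient is smooth near the true path, so Lemma 1 applies again. ∎

**Lemma 3.** *In each of (S1)–(S3), $\hat\rho-\rho=O(n^{-1/2}\log^2n)$.*

*Proof.* Fix a cube $[\delta,1-\delta]^{\mathcal Z}$ with $\rho$ in its interior. For $\varrho$ in the cube, put $c_z=\rho_z/\varrho_z-1$ and $M_0^c=\int\mu_0^c$. Lemma 2 gives, uniformly on the cube,
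$$\hat M_0=M_0^c+O(\epsilon_n),\qquad\hat\Gamma=\Gamma/(1+c_z)+O(\epsilon_n).$$

Write the vector $\mu_0^c(a)$ as $\lambda_{01}(a)v(a)$. By (3), $v$ is Lipschitz and bounded away from zero and infinity, although $\lambda_{01}$ may be merely continuous. Let $\nabla_j$ be the derivative of $\Phi$ at $v(jb)$. Since $\Pi$ annihilates constants, $\Phi$ is homogeneous of degree one. Euler's identity and Taylor's formula give
$$\Phi(w)=\nabla_jw+O(|e|^2/\alpha)\quad\text{if }w=\alpha v(jb)+e\text{ and }|e|/\alpha\text{ is small}.$$
Apply this first to $w=\mu_0^c(a)$ for $a$ in bin $j$, where $\alpha\asymp1$ and $e=O(b)$. Apply it next to $w=\Delta_j\hat M_0$, where $\alpha\asymp b$ and $e=O(\epsilon_n)$. We obtain
$$\sum_{j\le i}\Phi(\Delta_j\hat M_0)-\int_0^{ib}\Phi(\mu_0^c)=\sum_{j\le i}\nabla_j\Delta_j(\hat M_0-M_0^c)+O(b^2+\epsilon_n^2/b^2).$$
As $\sum_j|\nabla_{j+1}-\nabla_j|\le C$, summation by parts bounds the sum on the right by $O(\epsilon_n)$. The whole difference is $O(n^{-1/2}\log n)$.

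We next define a population map $\Psi(c)$, and check that it vanishes only at $c=0$ and has an injective derivative there.

Under (S3), $\Psi(c)$ is the function
$$t\mapsto\int_0^t\Phi(\mu_0^c)=-\int_0^t\Big\{\sum_z\mu_0^c(a|z)\Big\}\Pi\log\{1+ce^{M_0(a)}\}\,da,$$
with operations taken cellwise and the supremum norm in $t$. The two properties are exactly (R1) and (R2).

Under (S1), append the component $\sum_z\pi_zc_zx_z/\sum_z\pi_z$. Its norm is within $O(\epsilon_n)$ of the added term of $\hat D$. This follows from (9), since the observation intervals in $\mathcal G_0$ have lengths bounded below. If $\Psi(c)=0$, differentiation at $t=0$ shows that $\log(1+c_z)$ is affine. The appended component then gives $\sum_z\pi_zc_z\log(1+c_z)=0$. Every summand is nonnegative, so $c=0$. Likewise, a null vector $c$ of the derivative is affine and satisfies $\sum_z\pi_zc_z^2=0$.

Under (S2), $\Psi(c)$ is the vector of increments of $M_0^c-M_1$ over $(t_1,A^\star]$. Put $\iota_z=F(t_1|z)/\rho_z<1$. Coordinate $z$ of $\Psi$ equals $\log\{(1-\iota_z\varrho_z)/(1-\varrho_z)\}$ minus a constant. It vanishes at $\rho_z$ and has a positive derivative in $\varrho_z$.

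In every case, compactness gives $|c|/C\le\|\Psi(c)\|\le C|c|$ on the cube. This persists over $\mathcal U_\varepsilon$, because $\Psi(0)=0$ in every model and the derivative of $\Psi$ changes uniformly little as $\varepsilon\to0$. Restricting $t$ to multiples of $b$ changes the norm by $O(b|c|)$. Therefore
$$|c|/C-O(n^{-1/2}\log n)\le\hat D(\varrho)\le C|c|+O(n^{-1/2}\log n).$$
By the upper bound, the candidate nearest to $\rho$ is accepted. The selection rule then places $\hat\rho$ in the cube, and the lower bound completes the proof. ∎

**Lemma 4.** *On $\mathcal A$,*
$$\check\beta-\beta=\tilde O(n^{-1/4}),\qquad\kappa_s:=\lambda_{0s}/\check\lambda_{0s}=1+o(1),\qquad\sum_{y,k}|\hat{\mathcal E}_{yk}/n-\mathcal E_{yk}|=\tilde O(n^{-1/2}).$$

*Proof.* By Lemmas 2 and 3, $\hat p_k$, $\hat\Gamma$ and the increments of $\hat M_k$ within $[t_1/J,A^\star]$ have errors $\tilde O(n^{-1/2})$, now including $k=0$. Since $\beta_s$ is Lipschitz, the response in the preliminary regression equals
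$$\log\Big\{b^{-1}\int_{u-b}^u\lambda_{0s}\Big\}+\beta_s(u)'z+\tilde O(b+n^{-1/2}/b).$$
This proves the first two claims.

Lemma 1 gives error $\tilde O(n^{-1/2})$ for each transition probability in (15). A class with $L^J<R^J$ has observation intervals of length at least $1/(CJ)$. Replacing $\hat\Gamma$ by $\Gamma$ in (6) and applying (9) shows that $\hat n/n$ is within $\tilde O(n^{-1/2})$ of the class probability. Each product in (15) has $O(J)$ factors in $[0,1]$, and there are at most $C^J=n^{o(1)}$ marks. The third claim follows. ∎

To describe an event at age $u$, define a finite measure $\mathbb P_u$ as follows. Generate $(Z,L,R)$ and the process before $u$, and put $k=\bar N(u-)$. Insert an event at $u$ and continue from state $k^+$. Let $\omega$ be the set of other events in $(L,R]$. Then $\mathbb P_u$ is the law of $(k,Z,L,R,\omega)$, weighted by $1\{L<u\le R\}\mu_k(u|Z)$.

For bounded $\varphi$, write $\varphi_j$ for its value at the $j$th observed event of a subject. The definition of the intensity and the Markov property give the first identity below:
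$$E\sum_j\varphi_j=\iint\varphi\,d\mathbb P_u\,du,\qquad E\Big(\sum_j\varphi_j\Big)^{\otimes2}=\iint\varphi^{\otimes2}\,d\mathbb P_u\,du+O(h^2).\tag{11}$$
The second holds when $\varphi$ vanishes outside an age interval of length $O(h)$, since the expected number of pairs of events there is $O(h^2)$. Both also hold conditionally on $(B,Z)$, with the corresponding conditional measure.

Let $\xi$ be the conditional mean of $V_{kZ}$ given $(Z,L,R,\omega)$ under $\mathbb P_u$. By (11), its values at observed events are the $\xi_{ij}$, and $\mathcal I(u)=\int\xi\xi'\,d\mathbb P_u$. Let $\xi^J$ be the conditional mean given the mark for retained events, and zero otherwise. Put $\mathcal I_J(u)=\int\xi^J\xi^{J\prime}\,d\mathbb P_u$.

For nonnegative weights $\alpha$, write $\xi(\alpha)=\sum_k\alpha_kV_{kz}/|\alpha|_1$. Direct subtraction gives
$$|\alpha|_1|\xi(\alpha)-\xi(\tilde\alpha)|+\big||\alpha|_1\xi(\alpha)^{\otimes2}-|\tilde\alpha|_1\xi(\tilde\alpha)^{\otimes2}\big|\le C|\alpha-\tilde\alpha|_1.\tag{12}$$

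**Lemma 5.** *(a) The smallest eigenvalue of $\mathcal I_J(u)$ is at least $1/C$ for all $J$ and all $u\in\mathcal A$.*

*(b) $\mathcal I$ is continuous on $\mathcal A$, and $\sup_{u\in\mathcal A}\int|\xi^J-\xi|^2\,d\mathbb P_u\to0$. In particular, $\mathcal I_J\to\mathcal I$ uniformly and $\mathcal I$ is positive definite.*

*Proof.* (a) Take the least $l\ge2$ with $u\le t_l$, so that $u-t_{l-2}\ge1/C$. The mark determines the cell $z$, membership in $\mathcal C_l$, and the capped number $j$ of events in $(t_{l-2},u)$. For any vector $v$, the integral of $v'\xi^J$ over the set so specified is
$$P(\mathcal C_l)\sum_{k\ge j}Q_{jk}(t_{l-2},u)\,\mu_k(u|z)\,v'V_{kz}.$$
By Cauchy–Schwarz, its absolute value is at most $C(v'\mathcal I_Jv)^{1/2}$. Back substitution using (10) gives a bound of the same form for every $|v'V_{kz}|$. The $V_{kz}$ span the parameter space, which proves (a).

(b) Construct $\mathbb P_u$ and $\mathbb P_{u'}$ by thinning the same Poisson process. The two constructions give the same $(k,Z,L,R,\omega)$ unless that process has a point between $u$ and $u'$. The weights are close in mean, by Condition III and the continuity of $\mu_k$. Thus $u\mapsto\mathbb P_u$ is continuous in total variation. Applying (12) to densities shows that the second moment of the conditional mean of $V_{kZ}$, given any fixed $\sigma$-field that determines $Z$, is continuous in $u$. In particular, $\mathcal I$ is continuous.

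Let $\mathcal F_J$ be generated by the class and the capped counts of $\omega$ in the bins of $(L^J,R^J]$. These $\sigma$-fields do not depend on $u$. They increase along powers of two, and generate $\sigma(Z,L,R,\omega)$ up to null sets. Write $\bar\xi^J$ for the conditional mean given $\mathcal F_J$. Then
$$\int|\xi-\bar\xi^J|^2\,d\mathbb P_u=\operatorname{tr}\mathcal I(u)-\int|\bar\xi^J|^2\,d\mathbb P_u$$
is continuous in $u$ and decreases to zero by martingale convergence. Dini's theorem makes the convergence uniform. On retained events the mark refines $\mathcal F_J$, so it approximates $\xi$ at least as well. The mass of the discarded events tends to zero uniformly by Condition III. ∎

**Proof of Proposition 1(i).** Consider the events of one half. Condition on $\mathcal D$ and on the other half, and suppose Lemma 4 holds for the estimates from that other half. The totals $T$ are $\mathcal D$-measurable, so the subjects of the present half remain independent and their weights $\zeta$ are fixed functions of age and mark.

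Since $\mathbb P_u(y,k)=\mathcal E_{yk}\mu_k$, Lemma 4 and (12) give
$$\hat{\mathcal I}/n-\mathcal I_J=o(1),\qquad\int|\hat\xi-\xi^J|^2\,d\mathbb P_u=o(1),\tag{13}$$
where $\hat\xi=0$ on discarded events. Lemma 5(a) then gives $|\zeta|\le C/n$.

Events of the present half with mark $y$ have conditional mean density $\sum_k\mathcal E_{yk}^{\mathcal D}\mu_k$. Here $\mathcal E_{yk}^{\mathcal D}$ is (15) with the class probability replaced by the class size in this half. Lemma 4 and the bounds on class sizes give
$$\sum_{y,k}|\mathcal E_{yk}^{\mathcal D}-\hat{\mathcal E}_{yk}/2|=\tilde O(n^{1/2}).$$

Let $v(u)$ have blocks $\kappa_s\,(1,(\beta_s-\check\beta_s)')'$. For $s=\sigma(k)$,
$$\mu_k=\check\mu_k\kappa_se^{(\beta_s-\check\beta_s)'z}=\check\mu_kV_{kz}'v+\tilde O(n^{-1/2}).$$
The baseline ratio enters linearly, so no rate is needed for it. By (7), the sum of the $\zeta$ over the half has mean density
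$$\tfrac12\hat{\mathcal I}^{-1}\sum_y\hat\xi_y\sum_k\hat\alpha_{yk}V_{kz}'v+\tilde O(n^{-1/2})=\tfrac12v+\tilde O(n^{-1/2}).$$
It follows that $\zeta_{s0}$ has mean density $1/2+o(1)$, and that
$$\eta_s:=\zeta_{s1}+\zeta_{s0}\{\check\beta_s(u)-\beta_s(u)\}$$
has mean density $\tilde O(n^{-1/2})$. The latter is $o\{(nh)^{-1/2}\}$ by Condition V.

Apply (9) with $d=2h$ to each half and add the results:
$$\hat\Omega_s(a)=\Omega+o(1),\qquad\sum K_h|\zeta_{s0}|=O(1),\qquad\sum K_h\phi_h\eta_s'=O\Big(\sqrt{\frac{\log n}{nh}}\Big).$$
These bounds hold on a grid of ages with mesh $n^{-4}$. They extend to all $a$ because $K$ is Lipschitz and the total number of events is $O(n)$.

Let $\beta_s^{\rm rem}(u)=O(h^r)$ be the remainder of the degree-$\ell$ Taylor polynomial of $\beta_s$ at $a$. Formula (8) reproduces polynomials of that degree, so
$$\{\hat\beta_s(a)-\beta_s(a)\}'=\phi(0)'\hat\Omega_s(a)^{-1}\sum K_h\phi_h\{\zeta_{s0}\beta_s^{\rm rem}(u)+\eta_s\}'.\tag{14}$$
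This proves the supremum bound, and Borel–Cantelli gives its almost sure form. At a fixed age, the sum involving $\eta_s$ over each half has conditional variance $O\{(nh)^{-1}\}$. Chebyshev's inequality gives the pointwise bound. ∎

**Proof of Proposition 1(ii).** The convergence of $\hat{\mathcal I}/n$ follows from (13) and Lemma 5(b).

By (9) and the mean density of $\zeta_{s0}$, the Taylor remainder contributes $\beta_s^{(h)}(a)-\beta_s(a)+o_P(h^r)$ to (14). Here $h^r=O\{(nh)^{-1/2}\}$.

Stack the $\eta_s$ into $\eta$, and let $[\cdot]_\beta$ select the coefficient coordinates. Put
$$\eta^J=n^{-1}[\mathcal I_J^{-1}\xi^J]_\beta,\qquad\eta^\infty=n^{-1}[\mathcal I^{-1}\xi]_\beta.$$
Let $v_0$ have ones in the intercept positions and zeros elsewhere. Since $\xi'v_0=1$, we have $\int\xi\,d\mathbb P_u=\mathcal Iv_0$, and hence $\int\eta^\infty\,d\mathbb P_u=0$. The same argument gives $\int\eta^J\,d\mathbb P_u=0$.

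First replace $\eta$ by $\eta^J$ in the kernel sum over each half, conditioning as before. The difference has conditional mean $\tilde O(n^{-1/2})$. By (11), (13) and Lemma 4, its conditional variance is $o\{(nh)^{-1}\}$. Next replace $\eta^J$ by $\eta^\infty$. Unconditionally, this difference has mean zero, and its variance is $o\{(nh)^{-1}\}$ by (11) and Lemma 5(b). Therefore
$$\sqrt{nh}\{\hat\beta(a)-\beta^{(h)}(a)\}=\frac1{\sqrt{nh}}\sum_{i\in\mathcal O}Y_i+o_P(1),\qquad Y_i=\sum_jK_*\Big(\frac{A_{ij}-a}h\Big)[\mathcal I(A_{ij})^{-1}\xi_{ij}]_\beta.$$
The $Y_i$ are independent, identically distributed and centered. By (11) and the continuity of $\mathcal I$, their variance is $h\Sigma(a)\int K_*^2+o(h)$. Also $E|Y_i|^3=O(h)$. Lyapunov's theorem applies because $nh\to\infty$. ∎

**Proof of Proposition 1(iii).** Put $c_z=2\rho_z-1$. Consider the working model with intensities $\mu_0^c,\mu_1,\dots,\mu_m$ and with class probabilities multiplied by $1+c_z$. With the saturated coding of stratum 1, these intensities have the form (1), with continuous baselines and Lipschitz coefficients. The parameters of strata $s\ge2$ are the true ones.

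Since $\hat\rho_z=1/2$ is exact in the working model, Lemma 2 yields Lemma 4 for that model without Lemma 3. By the invariance following (3), every product $\mathcal E_{yk}\mu_k$ is the same as in the true model. Lemma 5 and the calculation of mean densities therefore apply with the modified $V_{kz}$. Smoothness beyond Lipschitz continuity was used only in (14), for the stratum being estimated. Both preceding proofs thus hold for $s\ge2$. ∎

## Appendix B. Proofs for Propositions 2 and 3

**Proof of Proposition 2(i).** Adding a bounded function $\delta$ to $\theta$ gives Kullback–Leibler divergence at most $Cn\int|\delta|^2$ for the complete paths, and hence for the data. Perturb one coordinate of $\beta$ by $\varepsilon_1d^r\psi\{(\cdot-a)/d\}$, where $\psi$ is a smooth bump with $\psi(0)=1$. For small $\varepsilon_1$, the model stays in $\mathcal U_\varepsilon$. Its divergence is at most $C\varepsilon_1^2nd^{2r+1}$.

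For $d=n^{-1/(2r+1)}$, the divergence is bounded. Any test between two laws with divergence at most $\alpha$ has maximal error probability at least $e^{-\alpha}/4$ (Tsybakov, 2009, Theorem 2.2). This gives the pointwise bound.

For $d=(\log n/n)^{1/(2r+1)}$, use $M\asymp1/d$ translates with disjoint supports in $[\tau_L,\tau_R]$. For small $\varepsilon_1$, each divergence is at most $(\log M)/10$. Under this bound, the maximal error probability in choosing among these models and the unperturbed one stays away from zero (Tsybakov, 2009, Theorem 2.5). This gives the supremum bound. ∎

**Proof of Proposition 2(ii).** Put $t=(nh)^{-1/2}$ and $\delta(u)=t\,g\{(u-a)/h\}$. For one subject, write $V(u)=V_{\bar N(u-),Z}$. The likelihood ratio of the complete path is
$$\mathcal L=\exp\Big\{\int\delta'V\,dN-\int(e^{\delta'V}-1)e^{\theta'V}du\Big\}.$$
The number of events in an interval of length $O(h)$ containing the support of $\delta$ is dominated by a Poisson variable with mean $O(h)$. Taylor expansion therefore gives
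$$E\Big(\mathcal L-1-\int\delta'V\,dN\Big)^2=O(t^2h^2+t^4h)=o(1/n),\qquad E|\mathcal L-1|^3=O(t^3h)=o(1/n).$$

Given $\mathcal Q$, the expected number of unobserved events in that interval is $O(h)$. After $R$, this follows from the bound on the intensity. Events before $L$ matter only if $L\ge a-Ch$, and then every $p_k(L)$ is bounded below. Given $\bar N(L)$, $B$ and $Z$, these events are independent of $\mathcal Q$, and their expected number is at most $Ch/\min_kp_k(L)$.

Put $w_i=E(\mathcal L_i\mid\mathcal Q_i)-1$ and $U_i=\sum_j\delta(A_{ij})'\xi_{ij}$. We have shown that $Ew_i=0$, $E(w_i-U_i)^2=o(1/n)$ and $E|w_i|^3=o(1/n)$. By (11), $nEw_i^2\to\int g'\mathcal I(a)g$. Expanding $\sum_i\log(1+w_i)$ yields
$$\log\frac{dP_{n,g}}{dP_{n,0}}=\sum_i(U_i-EU_i)-\frac12\int g'\mathcal I(a)g+o_P(1).$$
By Lyapunov's theorem, the experiments are asymptotically normal with inner product $\int g_1'\mathcal I(a)g_2$.

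The perturbation shifts $\sqrt{nh}\,\beta^{(h)}(a)$ by the continuous linear functional $\dot\beta(g)=\int K_*[g]_\beta$. For such experiments and functionals, the convolution theorem states that every regular limit law has $N(0,\dot\beta\dot\beta^*)$ as a convolution factor, where $\dot\beta^*$ is the adjoint (van der Vaart & Wellner, 1996, Theorem 3.11.2). Here $\dot\beta\dot\beta^*=\Sigma(a)\int K_*^2$.

Finally, $(nh)^{-1/2}\sum_iY_i$ and $\sum_i(U_i-EU_i)$ are jointly asymptotically normal. By (11), their limiting covariance is $\dot\beta(g)$. Le Cam's third lemma shows that $\hat\beta(a)$ is regular. ∎

**Proof of Proposition 3.** (i) If $c\ne0$ violates (R1), then (3) is another intensity of the form (1). Reweighting the law of $(B,Z)$ in proportion to $1+c_z$ gives the same law for a record. Thus $\theta_1$ is not identified.

If $c\ne0$ violates (R2), write $c_ze^{M_0(a|z)}=v(a)'x_z$, and replace $\theta_1$ by $\theta_1+tv$. The log density of the first event age changes by
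$$t\,v(a)'x_z-\int_0^a\mu_0(e^{tv'x_z}-1)\,du=tc_z+O(t^2),$$
uniformly in $a$. The law of later events given the first is unchanged. Reweight $(B,Z)$ in proportion to $e^{-tc_z}$. The likelihood ratio of a record is then $1+O(t^2)$, so its divergence is $O(t^4)$. With $t=n_1^{-1/4}$, the total divergence is bounded and the two-point bound applies.

Under the stated smoothness, both kinds of alternative satisfy Conditions I–IV. It remains to see that they change $\beta_1$, that is, that $c_ze^{M_0(a|z)}$ depends on $z$ at some interior age. If it does not, continuity at $a=0$ makes $c$ constant. Then $M_0$ is free of $z$, so $\beta_1\equiv0$. In that case any nonconstant affine $c$ violates (R2), and we use that $c$ instead.

(ii) If a cell is isolated, its indicator is affine. Taking $c$ to be that indicator violates (R1) and (R2).

Otherwise, each cell has a nonzero weight in some linear relation among the $x_z$. A generic combination of these relations gives $\sum_zw_zx_z=0$ with every $w_z\ne0$. For nonempty $\mathcal Y\subseteq\mathcal Z$, put
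$$\psi_{\mathcal Y}(a)=\exp\Big\{\sum_{z\in\mathcal Y}M_0(a|z)\Big\}\sum_{z\in\mathcal Y}w_z\mu_0(a|z).$$
The premise of (R1) implies $\sum_zw_z\log(1+c_ze^{M_0})\equiv0$. Differentiating and clearing denominators gives
$$\sum_{\mathcal Y}\Big(\prod_{z\in\mathcal Y}c_z\Big)\psi_{\mathcal Y}\equiv0.$$
The premise of (R2) similarly gives $\sum_zc_z\psi_{\{z\}}\equiv0$. Hence both conditions hold if the $\psi_{\mathcal Y}$ are linearly independent, that is, if their Gram determinant in $L^2[0,A^\star]$ is nonzero. This is an open condition on $\beta_1$.

For a constant coefficient $\beta^\circ$,
$$\psi_{\mathcal Y}(a)=\lambda_{01}(a)\exp\Big\{\sum_{z\in\mathcal Y}e^{z'\beta^\circ}\int_0^a\lambda_{01}\Big\}\sum_{z\in\mathcal Y}w_ze^{z'\beta^\circ}.$$
The maps $\beta^\circ\mapsto e^{z'\beta^\circ}$ are analytic and linearly independent. For almost every $\beta^\circ$, the sums in the exponent are therefore distinct and the final sums are nonzero. The $\psi_{\mathcal Y}$ are then independent. For any $\beta_1$, the Gram determinant at $\beta_1+t(\beta^\circ-\beta_1)$ is analytic in $t\in\mathbb R$ and nonzero at $t=1$. It is thus nonzero for arbitrarily small $t$, which proves density.

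(iii) If $\beta_1\equiv0$, a positive constant $c$ violates both conditions. Otherwise, fix $a$ with $\beta_1(a)\ne0$. For nonzero real polynomials $P_i$ and distinct real $\gamma_i$, the function $\sum_iP_i(z)e^{\gamma_iz}$ has at most $\sum_i(\deg P_i+1)-1$ real zeros (Pólya & Szegő, 1976, Part V, Problem 75).

Under the premise of (R1), $y=-\log(1+c_ze^{M_0})$ and $\partial_ay$ are affine, and $\mu_0e^y-\mu_0-\partial_ay=0$ on $\mathcal Z$. Under the premise of (R2), $y=c_ze^{M_0}$ and $\partial_ay$ are affine, and $\mu_0y-\partial_ay=0$ on $\mathcal Z$. Extended to real $z$, each left side has at most three zeros unless it vanishes identically. Each therefore vanishes identically. Since $\beta_1(a)\ne0$, this forces $y(a,\cdot)=0$, and so $c=0$. ∎

## Appendix C. Details for the Estimation Procedure in Section 3

### C.1 The calculation of $\mathcal E_{yk}(u)$

Fix a cell, and put $P_{kj}(t,a)=P[\{N(a)-N(t)\}\wedge m=j\mid\bar N(t)=k]$. Starting from $P_{kj}(t,t)=1\{j=0\}$, these probabilities solve
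$$dP_{kj}=1\{j>0\}P_{k,j-1}\,dM_{(k+j-1)\wedge m}-1\{j<m\}P_{kj}\,dM_{(k+j)\wedge m}.$$
Let $L^J=a_0<\dots<a_d=R^J$ be the cut points of the mark $y$, with $a_e=u$, and let $j_1,\dots,j_d$ be its counts. Given $k_0$, define $k_i=(k_{i-1}+j_i+1\{i=e\})\wedge m$. The Markov property gives
$$\mathcal E_{yk}(u)=P(\text{class of }y)\sum_{k_0=0}^mp_{k_0}(a_0)\,1\{(k_{e-1}+j_e)\wedge m=k\}\prod_{i=1}^dP_{k_{i-1}j_i}(a_{i-1},a_i).\tag{15}$$

To obtain $\hat{\mathcal E}_{yk}$, replace the class probability by (6) and $p_k$ by $\hat p_k$. For $t>0$, solve the equation for $P_{kj}$ using the $\hat M_k$ and left limits. If $a_0=0$, only $k_0=0$ occurs, and we use $\hat P_{0j}(0,a)=\hat p_j(a)$. Finally, take the positive part.

### C.2 The information for two strata

Let $m=1$ and $S^\star=2$. Only the first observed event has an uncertain stratum. At age $a$, its densities in the two strata are
$$\alpha_0=F'(a|Z),\qquad\alpha_1=F(L|Z)\,e^{-\{M_1(a|Z)-M_1(L|Z)\}}\mu_1(a|Z).$$
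Consequently,
$$\mathcal I(a)=E\Big[1\{L<a\le R\}\Big\{\frac{(\alpha_0V_{0Z}+\alpha_1V_{1Z})^{\otimes2}}{\alpha_0+\alpha_1}+\{F(a|Z)\mu_1(a|Z)-\alpha_1\}V_{1Z}^{\otimes2}\Big\}\Big].$$
The ratio $\alpha_0/(\alpha_0+\alpha_1)$ is the conditional stratum probability calculated in Appendix B.2 of CHRZ.
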